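# Two Extra Containers per Zone Suffice to Place a Uniform Service Chain on an Undirected Network

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhou, Li and Wu place a cluster of $V$ containers on $S$ cloud zones in time $S^{O(\log V)}$. Their algorithm handles one resource type, may double the per-zone caps, and has a stated cost ratio linear in $V$. We ask how far this can be improved for service chains with identical containers and equal traffic on every hop, on undirected networks with arbitrary nonnegative prices. We give a polynomial-time 2-approximation for any number of resource types. It at most doubles every cap, except that a cap of one container becomes three. At a larger ratio, two extra containers per zone suffice. With none, no finite ratio is possible unless P = NP. The key is a graph theorem: in polynomial time one can find a tree with degrees at most $b_s+2$ whose prize minus cost is at least that of every walk that visits each vertex $s$ at most $b_s$ times. This degree bound is optimal unless P = NP. The theorem also solves minimum-degree Steiner $k$-tree to within an additive 2. For online chain requests with small demands and the relaxed caps, we obtain a logarithmic competitive ratio, which is optimal up to a constant for a fixed number of resource types.**

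***Index Terms*—Container clusters, service chains, degree-bounded trees, iterative relaxation, online algorithms.**

## I. Introduction

Cloud providers sell groups of communicating containers as well as single ones. A common shape is the *service chain*, in which a flow passes through the containers in order. The provider chooses a zone for each container, pays for the zones and links used, and caps the share of a zone that one request may take.

Zhou, Li and Wu [1] study this problem for general clusters. Their online scheme prices the resources and calls a one-shot algorithm to find a cheap placement. For one resource type, that algorithm may exceed the caps by a factor of 2 and takes time $S^{O(\log V/\epsilon^2)}$. Its stated ratio is $1+(1+\epsilon)cV$, where $c$ measures the spread of the costs. For several resource types they give a heuristic.

The one-shot problem is difficult even for a chain of identical containers. If every cap holds one container, a placement is a simple path on $V$ zones, and longest path has no constant-factor approximation unless P = NP [2]. Moreover, traffic uses direct links whose prices follow congestion. There is no triangle inequality, so repeated visits to a zone cannot be shortcut. We show that a very small relaxation of the caps removes the difficulty.

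**First**, we prove that a tree with degrees at most $b_s+2$ can be found that is as profitable as any walk with at most $b_s$ visits to each vertex $s$ (Theorem 1). In particular, one can find a tree of maximum degree 3 with as many vertices as the longest path. The proof uses iterative relaxation. The obstacle is that vertices are optional: once a degree constraint is dropped, the connectivity constraints can no longer be uncrossed. We group the vertices that the relaxation has tied together, and keep one degree equation per group. That equation restores uncrossing, and the group's own variable pays for it in the dimension count.

**Second**, we turn the tree into a placement (Theorem 2). If every usable cap holds at least two containers, the ratio falls from linear in $V$ to 2, with the same factor 2 on the caps as in [1]. The algorithm is deterministic, takes polynomial time, and handles any number of resource types. With only two extra containers per zone, the ratio is $\max\{3/2,b_{\max}\}$, where $b_{\max}$ is the largest cap measured in containers.

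**Third**, we derive an online algorithm (Theorem 3) and prove limits by standard arguments (Theorems 4–6). Unless P = NP, the degree bound is optimal, some overload is necessary, and all-to-all clusters need polynomial overload. The online lower bound also shows that the competitive ratio stated in [1, Theorem 5] cannot hold. One gap remains: we do not know whether one extra container per zone is enough.

Sec. II discusses earlier work and Sec. III gives the model. Sec. IV treats the one-shot problem and Sec. V the online problem. Sec. VI proves the limits, and Sec. VII concludes.

## II. Related Work

Rost and Schmid [3] prove hardness results for many variants of virtual network embedding. Bansal *et al.* [4] map tree-shaped workloads with low congestion, in time exponential in the depth of the tree. Exponential prices for online admission are due to Awerbuch, Azar and Plotkin [5], and Even *et al.* [6] combine them with approximate embedding oracles. Our online arguments follow these two papers.

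Without degree bounds, it is known that trees can match prize-collecting walks. See Chaudhuri *et al.* [7], Post and Swamy [8], and Dezfuli *et al.* [9]. The LP form rests on the arborescence packing theorem of Bang-Jensen, Frank and Jackson [10], and is central to prize-collecting TSP [11]. Those results do not bound the degrees of individual trees. Our equation for each group is an aggregated form of the degree condition in [10].

Additive degree guarantees are known when the vertices to be connected are prescribed. Fürer and Raghavachari [12] achieve $+1$ for Steiner trees without costs, and Singh and Lau [13] achieve $+1$ for spanning trees with costs. For Steiner trees with costs, Lau and Singh [14] achieve $+3$ at twice the optimal cost. Theorem 1 lowers this to $+2$. Friggstad and Mousavi [15] and Lee, Kwak and An [16] obtain additive guarantees for tours through prescribed vertices. We borrow the relaxation scheme of [13] and the uncrossing method of Jain [17].

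Much less has been published when the algorithm must choose the vertices. Minimum-degree Steiner $k$-tree asks for a tree that contains $k$ terminals and has least maximum degree. The best published ratios we know of are polynomial in polynomial time [18], and polylogarithmic in quasi-polynomial time [19], [20]. Kortsarz and Nutov [19] remark that iterative rounding does not seem to apply to it. We obtain an additive error of 2.

## III. System Model

The zones form a simple undirected graph $G=(N,E)$ with $|N|=S$. Traffic between distinct zones needs a direct link, and the two directions of a link share one capacity and one price. There are $K$ resource types. One request may use at most $B_{ks}$ units of type $k$ in zone $s$.

A *uniform chain* has $V$ containers, each with demand vector $(a_k)$, and the same traffic between every two consecutive containers. The *cap* of zone $s$ is

$$b_s=\min\Big\{V,\ \min_{k:\,a_k>0}\lfloor B_{ks}/a_k\rfloor\Big\}.$$

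Zones with $b_s=0$ are discarded.

A *placement* is a sequence of $V$ zones in which consecutive zones are equal or adjacent. It is *proper* if each zone $s$ occurs at most $b_s$ times. It pays a price $p_s\ge0$ for each container in zone $s$, and a price $c_e\ge0$ for each hop over link $e$. We write OPT for the least cost of a proper placement. All data are rational, and $V$ is given in unary.

For vertex sets $A$ and $A'$, let $E[A]$ be the set of edges inside $A$, and $\delta(A)$ the set of edges leaving it. For a vector $x$, we write $x(\cdot)$ for its sum over a set, and $x(A,A')$ for its sum over the edges between disjoint sets $A$ and $A'$. Logarithms are base 2.

## IV. Approximation Algorithm Design for Chain Placement

Sec. IV-A relaxes a prize-collecting form of the problem, and Sec. IV-B rounds the relaxation to a tree. Sec. IV-C converts the tree into a placement.

### A. A Prize-Collecting Problem

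Consider integers $b_s\ge1$, prizes $w_s\ge0$ and costs $c_e\ge0$. A *$b$-walk* is a walk in which each vertex $s$ occurs at most $b_s$ times. For a walk or a tree $P$, let $w(P)$ be the total prize of its distinct vertices. Let $c(P)$ be the cost of its edges, counted with multiplicity.

For walks with ends $r$ and $r'$, possibly equal, we use the following LP. Here $x_e$ counts traversals, $m_s$ counts visits, and $y_s$ indicates whether $s$ is visited.

$$\text{maximize}\quad w\cdot y-c\cdot x \tag{1}$$

$$x(\delta(s))=2m_s-[s=r]-[s=r'],\qquad \forall s\in N, \tag{1a}$$

$$m_s\le b_sy_s,\qquad \forall s\in N, \tag{1b}$$

$$m(A)-x(E[A])\ge y_s,\qquad \forall s\in A\subseteq N, \tag{1c}$$

$$y_r=y_{r'}=1,\qquad x,y,m\ge0. \tag{1d}$$

For a walk, the left side of (1c) counts its maximal segments inside $A$. So every $b$-walk from $r$ to $r'$ is feasible. Summing (1a) gives $m(N)-x(E)=1$, and hence $y\le1$.

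Take an optimal solution, and delete the edges with $x_e=0$ and the vertices with $y_s=0$. From now on $(N,E)$ denotes the current graph. We freeze the ratios $\beta_s=m_s/y_s\in[1,b_s]$, so that $m_s$ abbreviates $\beta_sy_s$. Define two linear forms in $(x,y)$:

$$\sigma(A)=m(A)-x(E[A]),\qquad \mathrm{ex}(A)=\sum_{s\in A}\big(x(\delta(s))-2m_s\big)=x(\delta(A))-2\sigma(A). \tag{2}$$

We call $\mathrm{ex}(A)$ the *excess* of $A$. With $I=A\cap A'$, counting edges gives

$$\sigma(A)+\sigma(A')=\sigma(A\cup A')+\sigma(I)+x(A\setminus A',A'\setminus A), \tag{3}$$

$$\sigma(A)+\sigma(A')=\sigma(A\setminus A')+\sigma(A'\setminus A)+x\big(I,N\setminus(A\cup A')\big)-\mathrm{ex}(I). \tag{4}$$

### B. A Rounding Algorithm With a Degree Guarantee

The following notions refer to the current point $(x,y)$.

- The *level* of a nonempty set $A$ is $\ell(A)=\max_{s\in A}y_s$. The vertices attaining it are the *leaders* of $A$.
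- The set $A$ is *tight* if $\sigma(A)=\ell(A)$.
- Two vertices are *tied* if they are leaders of a common tight set. The *classes* are the connected components of this relation.

The vector $y$ is constant on each class. Since $N$ is tight, the class of $r$ is $\{s:y_s=1\}$. We call it the *root class*.

The algorithm keeps a set $W$ of *watched* vertices. For each pair $u,s$ that is currently tied, it records a tight set $A_{us}$ led by both. It then solves the following LP on the current graph.

$$\text{maximize}\quad w\cdot y-c\cdot x \tag{5}$$

$$\sigma(A)\ge y_s\quad\forall s\in A\subseteq N,\qquad \sigma(N)=y_r=1,\qquad x,y\ge0, \tag{5a}$$

$$\sigma(A_{us})=y_u=y_s\quad\text{for every recorded pair}, \tag{5b}$$

$$\mathrm{ex}(Q)=0\quad\text{for every current non-root class }Q, \tag{5c}$$

$$\mathrm{ex}(s)\le0\quad\forall s\in W. \tag{5d}$$

**Algorithm 1** Tree Rounding $A_{tree}$

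For every pair $r,r'$ for which LP (1) is feasible, perform steps 1–5. Return the tree $F$ with the largest $w(F)-c(F)$ among those generated.

1. Solve LP (1), delete zeros, freeze $\beta$, and set $W=N$.
2. Move to an optimal extreme point of LP (5). Delete zero edges and zero vertices, and recompute the classes.
3. Remove from $W$ every vertex $s$ that is deleted or has degree at most $b_s+2$ in the current graph.
4. If the graph, the classes or $W$ changed, return to step 2.
5. The graph is now a tree (Lemma 5). For each value $\theta$ of $y$, generate the smallest subtree $F_\theta$ containing $\{s:y_s\ge\theta\}$.

*1) Feasibility and Running Time:*

Call a point *admissible* if its coordinates are positive, it satisfies (5a) and (5d), and each of its own non-root classes has excess zero.

*Lemma 1:* The point is admissible after step 1 and after each execution of step 2, and its objective value never decreases. Steps 1–4 take polynomial time.

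*Proof:* After step 1, only $r$ and $r'$ have nonzero excess. Their excess is negative, and both lie in the root class.

An admissible point is feasible for the LP (5) that it defines, so the objective does not decrease. By (5b), the new $y$ is constant on each old class. If it vanishes on a class, that class is not the root class, and (5c) makes all its incident edges vanish. So the deletions change no value of $\sigma$ or $\mathrm{ex}$. Again by (5b), surviving tied pairs remain tied. Each new non-root class is therefore a union of old non-root classes, and has excess zero.

Every repetition deletes something, merges classes, or shrinks $W$, so there are $O(|N|+|E|)$ repetitions. By (3), $\sigma$ is submodular. Submodular minimization thus separates (1c) and (5a), and finds the sets $A_{us}$. The LPs are bounded, and their coefficients have polynomial size because $\beta$ is frozen. Optimal extreme points can therefore be found in polynomial time [21]. □

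*2) Degree and Profit:*

Fix an admissible point with $|N|\ge2$. Let $Z_0$ be the space of directions in $(x,y)$ that change $y$ equally within each class, fix $y$ on the root class, and fix the excess of every other class. Each non-root class contributes one variable and one equation, so

$$\dim Z_0\ge|E|. \tag{6}$$

For a tight set $A$ with a leader $s$, let $\phi_A$ be the linear form $\sigma(A)-y_s$ restricted to $Z_0$. It does not depend on the choice of leader.

A tight set is *closed* if every class, other than the class of its leaders, lies inside it or is disjoint from it. Two sets *overlap* if they intersect and neither contains the other.

*Lemma 2:* Let $A$ and $A'$ be tight, and let $I=A\cap A'$.

i) If $I$ contains a leader of $A'$, then $A\cup A'$ and $I$ are tight, and $\phi_A+\phi_{A'}=\phi_{A\cup A'}+\phi_I$. If $A$ and $A'$ are closed, so are these two sets.

ii) If $A$ and $A'$ are closed and $I$ contains no leader of either, then $A\setminus A'$ and $A'\setminus A$ are closed, and $\phi_A+\phi_{A'}=\phi_{A\setminus A'}+\phi_{A'\setminus A}$.

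*Proof:* Let $Q$ and $Q'$ be the classes of the leaders of $A$ and $A'$.

i) We have $\ell(A\cup A')=\ell(A)$ and $\ell(I)=\ell(A')$. By (3) and (5a), both sets are tight and the last term of (3) is zero. Since $x$ is positive, that term involves no edge. This gives the identity of forms.

Now suppose that $A$ and $A'$ are closed. Then the union and the intersection can split no class other than $Q$ and $Q'$. If $Q=Q'$, we are done. Otherwise $Q'$ meets $A$, so $Q'\subseteq A$, and the union does not split $Q'$. Also $Q$ has a higher level than $Q'$, so $Q$ is disjoint from $I$.

ii) No vertex of $I$ lies in $Q$, in $Q'$ or in the root class, since such a vertex would be a leader. By closedness, $I$ is a union of non-root classes. Hence $\mathrm{ex}(I)$ vanishes at the current point and on $Z_0$.

The two differences have levels $\ell(A)$ and $\ell(A')$. By (4) and (5a), they are tight, and no edge joins $I$ to $N\setminus(A\cup A')$. This gives the identity. The differences are closed because only whole classes were removed. □

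*Lemma 3:* There is a laminar family $\mathcal L\ni N$ of closed sets, each with at least two vertices, whose forms span $\phi_A$ for every tight set $A$.

*Proof:* Every class $Q$ with $|Q|\ge2$ is the set of leaders of some tight set $A_Q$. To obtain it, unite the sets that tie its members, using Lemma 2(i).

We first show that the forms of the closed sets span all the forms. Suppose not. Among the tight sets outside this span, choose $A$ of least level, and then of largest size. It splits some class $Q$ of lower level. By Lemma 2(i),

$$\phi_A=\phi_{A\cup A_Q}+\phi_{A\cap A_Q}-\phi_{A_Q}.$$

The first set on the right is larger than $A$ and has the same level. The other two have lower level. This contradicts the choice of $A$.

Now let $\mathcal L$ be a maximal laminar family of closed sets. It contains $N$. Suppose that some closed set lies outside its span, and choose such a set $A$ that overlaps the fewest members of $\mathcal L$. By maximality, $A$ overlaps some $A'\in\mathcal L$.

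By Lemma 2, one of $A\cup A'$, $A\cap A'$, $A\setminus A'$ and $A'\setminus A$ is closed and outside the span. None of these four sets overlaps $A'$. By laminarity, a member of $\mathcal L$ that overlaps one of them also overlaps $A$. This contradicts the choice of $A$.

Finally, a tight singleton $\{s\}$ has $\beta_s=1$, so its form is zero and it can be removed. □

Give each vertex $s\in W$ exactly $\tau(s)=b_s+1$ tokens, and each other vertex $\tau(s)=\deg(s)$ tokens.

*Lemma 4:* For any laminar family $\mathcal L\ni N$ of closed sets of size at least two, $\sum_{s\in N}\tau(s)\ge2|\mathcal L|$. The inequality is strict if some watched vertex has negative excess.

*Proof:* For $A\in\mathcal L$, put

$$\tau(A)=\sum_{e\in\delta(A)}\min\{1,x_e/\ell(A)\}.$$

The *children* of $A$ are the maximal members of $\mathcal L$ properly inside it, together with its remaining vertices as singletons. There are at least two. The *gain* of a child $X$ is

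$$g(X)=\tau(X)-\sum_{e\in\delta(X)\cap\delta(A)}\min\{1,x_e/\ell(A)\}.$$

The gains of the children of $A$ sum to $\sum_X\tau(X)-\tau(A)$. As $\tau(N)=0$, all gains together sum to $\sum_s\tau(s)$. It suffices to show that the children of each $A$ gain at least 2 in total, and more if one of them is a watched vertex of negative excess.

Fix $A$ and write $\ell=\ell(A)$. For a child $X$, let $\mathrm{in}(X)=x(X,A\setminus X)$ and $\mathrm{out}(X)=x(\delta(X))-\mathrm{in}(X)$. By (3),

$$\mathrm{in}(X)=\sigma(X)+\sigma(A\setminus X)-\ell. \tag{7}$$

We claim that

$$g(X)\ge\min\{1,\ \sigma(A\setminus X)/\ell\}, \tag{8}$$

with strict inequality if $X$ is a watched vertex of negative excess.

Suppose first that $X$ is not a watched vertex. Each edge of $\delta(X)$ contributes at least $\min\{1,x_e/\ell(X)\}$ to $\tau(X)$, and $\ell(X)\le\ell$. So $g(X)\ge\min\{1,\mathrm{in}(X)/\ell(X)\}$. If $A\setminus X$ contains a leader of $A$, then (7) gives $\mathrm{in}(X)\ge\ell(X)$. Otherwise $\ell(X)=\ell$, and (7) gives $\mathrm{in}(X)\ge\sigma(A\setminus X)$. In both cases (8) holds.

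Suppose next that $X=\{s\}$ with $s\in W$. By (2) and (7),

$$\mathrm{out}(X)=m_s+\mathrm{ex}(s)+\ell-\sigma(A\setminus X).$$

Since $m_s\le b_s\ell$, we obtain

$$g(X)\ge b_s+1-\mathrm{out}(X)/\ell\ge\big(\sigma(A\setminus X)-\mathrm{ex}(s)\big)/\ell.$$

This proves the claim.

If two children satisfy $\sigma(A\setminus X)\ge\ell$, then (8) finishes the proof for $A$. This condition holds whenever $A\setminus X$ contains a leader of $A$. So in the remaining case, $A$ has exactly two children $X$ and $Y$, all leaders of $A$ lie in $X$, and $\eta=\sigma(Y)/\ell<1$.

The set $A$ is closed, and $X$ is either a single leader or a closed set led by the same class. Hence $Y$ is a union of non-root classes, and $\mathrm{ex}(Y)=0$. In particular, only $X$ can be a watched vertex of negative excess. There are two cases.

- *$X$ is tight.* By (7) and (2), $\mathrm{in}(Y)=\mathrm{out}(Y)=\sigma(Y)\ge\ell(Y)$. So $\tau(Y)\ge2$. (If $Y$ is a watched vertex, this follows from $b_s\ge1$.) Thus $g(Y)\ge2-\eta$. By (8), $g(X)\ge\eta$, with strict inequality when required.

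- *$X$ is not tight.* Then $X=\{s\}$ with $\beta_s>1$, so $b_s\ge2$. By (8), $g(Y)\ge1$. If $s\notin W$, then $g(X)\ge1$, because (7) shows that $s$ has an edge into $Y$. If $s\in W$, then $\mathrm{out}(X)\le x(\delta(A))=2\ell+\mathrm{ex}(s)$. Hence $g(X)\ge3-\mathrm{out}(X)/\ell\ge1-\mathrm{ex}(s)/\ell$. □

*Lemma 5:* When step 5 is reached, $W$ is empty and the graph is a tree.

*Proof:* This is clear if $|N|=1$. Otherwise take $\mathcal L$ from Lemma 3. Every watched vertex has degree at least $b_s+3=\tau(s)+2$. By Lemma 4,

$$2|E|\ge\sum_s\tau(s)+2|W|\ge2|\mathcal L|+2|W|. \tag{9}$$

Let $Z\subseteq Z_0$ be the common kernel of the forms of $\mathcal L$. By (6) and (9), $\dim Z\ge|E|-|\mathcal L|\ge|W|$.

By Lemma 3, a small step along a direction in $Z$ preserves every equality $\sigma(A)=y_s$ with $s\in A$. It also preserves every strict inequality. So it preserves the tight sets, their leaders, the classes, and (5a)–(5c).

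Map each direction in $Z$ to the change that it causes in $(\mathrm{ex}(s))_{s\in W}$. The last iteration changed nothing, so the point is extreme for LP (5) with the present graph, classes and $W$. The map is therefore injective. It follows that the map is onto $\mathbb R^W$, and that $|E|=|\mathcal L|+|W|$.

Suppose that $W\ne\emptyset$. Take a small step along a direction in $Z$ that lowers the excess of every watched vertex. The new point is admissible, and the members of $\mathcal L$ are still closed. At this point Lemma 4 is strict, so (9) gives $|E|>|\mathcal L|+|W|$. This is a contradiction.

Hence $W=\emptyset$ and $|E|=|\mathcal L|\le|N|-1$. For every nonempty set $A$ with $r\notin A$, (3) gives

$$x(\delta(A))=\sigma(A)+\sigma(N\setminus A)-1\ge\ell(A)>0. \tag{10}$$

So the graph is connected, and it is a tree. □

*Theorem 1:* Given an undirected graph, integers $b_s\ge1$, and nonnegative prizes and costs, $A_{tree}$ returns in polynomial time a tree $F$ such that $\deg_F(s)\le b_s+2$ for all $s$, and

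$$w(F)-c(F)\ge w(P)-c(P)\quad\text{for every }b\text{-walk }P.$$

*Proof:* Each surviving vertex left $W$ with degree at most $b_s+2$, and edges are never added.

Consider the run in which $r$ and $r'$ are the ends of $P$, and draw $\theta$ uniformly from $(0,1]$. A vertex $s$ lies in $F_\theta$ with probability at least $y_s$. For an edge $e$, let $A$ be the side of the final tree that $e$ separates from $r$. Then $e$ lies in $F_\theta$ with probability $\ell(A)$, which is at most $x_e$ by (10).

So the expectation of $w(F_\theta)-c(F_\theta)$ is at least $w\cdot y-c\cdot x$. By Lemma 1, this is at least $w(P)-c(P)$. □

*Corollary 1:* In undirected graphs, the following can be found in polynomial time.

i) A tree of maximum degree at most 3 with at least as many vertices as a longest path.

ii) A tree containing at least $k$ terminals whose maximum degree exceeds the least possible by at most 2.

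iii) A Steiner tree with degrees at most $b_s+2$ that costs at most twice as much as the cheapest Steiner tree with degrees at most $b_s$, if the latter exists.

*Proof:* For (i), take $b\equiv1$, $w\equiv1$ and $c\equiv0$.

A tour around a tree with degrees at most $b_s$, without its last step, is a $b$-walk of at most twice the cost. For (ii), give the terminals unit prizes, set $c\equiv0$, and try every uniform value of $b$. For (iii), give each terminal the same prize, larger than $2c(E)$. In both cases the other vertices have prize zero. □

*Corollary 2:* If $b\equiv1$, every feasible $(x,y)$ of LP (1) is a convex combination of incidence vectors of trees of maximum degree at most 3.

*Proof:* Lemmas 1–5 hold for any feasible starting point and any linear objective. Root the final tree at $r$, and let $e$ join a vertex $s$ to its parent $u$. Constraint (5a) for $\{u,s\}$ gives $x_e\le\min\{y_u,y_s\}$, and (10) gives $x_e\ge y_s$. So $x_e=y_s\le y_u$.

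Thus $A=\{s:y_s<1\}$ is closed under taking descendants, and $\sigma(A)=x(\delta(A))$. Since $A$ is a union of non-root classes, $0=\mathrm{ex}(A)=-x(\delta(A))$. Hence $A$ is empty, and the final point is the incidence vector of the tree. So no hyperplane separates the starting point from these trees. □

### C. From Trees to Placements

Fix a rational $\rho>1$, and let $\alpha=\max\{2,\rho\}/(\rho-1)$. As in Lagrangian algorithms for related routing problems [7], we offer a reward $\mu>0$ for each container placed.

**Algorithm 2** Chain Placement $A_{chain}(\mu)$

1. Set $w_s=b_s\max\{\mu-p_s,0\}$, $h_s=\max\{p_s-\mu,0\}$, and $c'_{us}=c_{us}+(h_u+h_s)/2$.
2. Run $A_{tree}$ with prizes $\rho w$ and costs $2c'$. Let $F$ be the result.
3. If $\rho w(F)-2c'(F)<\mu V$, report failure.
4. Form the cyclic tour around $F$, in which each zone $s$ occurs $\deg_F(s)$ times. For each zone $s$ of $F$ with $p_s<\mu$, add consecutive copies until it occurs at least $\lceil\rho b_s\rceil$ times.
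5. Return the cheapest window of $V$ consecutive positions.

*Theorem 2:* Suppose that a uniform chain has a proper placement. Then one can find a placement of cost at most $\alpha\,\mathrm{OPT}$ with at most $\max\{\lceil\rho b_s\rceil,\,b_s+2\}$ containers in each zone $s$. The time is polynomial in the input size and $\rho$. In particular, the following are achievable.

| $\rho$ | Containers in zone $s$ | Cost ratio |
|---|---|---|
| $2$ | $\max\{2b_s,3\}$ | $2$ |
| $3$ | $3b_s$ | $3/2$ |
| $1+2/b_{\max}$ | $b_s+2$ | $\max\{3/2,b_{\max}\}$ |

*Proof:* Suppose that step 3 does not fail. Let the cyclic sequence have $M$ positions and total cost $\Gamma$. Then

$$\mu M-\Gamma\ge\rho w(F)-\sum_sh_s\deg_F(s)-2c(F)=\rho w(F)-2c'(F)\ge\mu V.$$

So $M\ge V$ and $\Gamma\le\mu M$. Every window satisfies the stated load bound. The average cost of the $M$ windows is at most $V\Gamma/M\le\mu V$.

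Next, we show that step 3 does not fail if $\mu V\ge\alpha\,\mathrm{OPT}$. Let an optimal proper placement put $n_s$ containers in zone $s$. Merging consecutive repetitions gives a $b$-walk $P$ with

$$c'(P)\le c(P)+\sum_sh_sn_s\le\mathrm{OPT},\qquad w(P)-c'(P)\ge\mu V-\mathrm{OPT}.$$

By Theorem 1,

$$\rho w(F)-2c'(F)\ge\rho\big(w(P)-c'(P)\big)+(\rho-2)c'(P)\ge\rho\mu V-\max\{2,\rho\}\mathrm{OPT}\ge\mu V.$$

It remains to choose $\mu$. Scale the prices to integers, and first try $\mu=1/(2V)$. Success gives a placement of cost zero, and failure shows that $\mathrm{OPT}>0$.

In the latter case, try $\mu=\alpha\gamma/V$ for integers $\gamma$, by binary search. Failure implies $\mathrm{OPT}>\gamma$. The search starts with $\gamma=0$, counted as failing, and $\gamma=V(\max p+\max c)$, which succeeds. It ends with a failing $\gamma-1$ and a successful $\gamma$. Then $\gamma\le\mathrm{OPT}$, and the cost is at most $\alpha\gamma$. □

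The guarantee extends to rings and other narrow clusters. For a general cluster, every two communicating containers must lie in equal or adjacent zones, and each such pair pays for the link it uses.

*Corollary 3:* Consider a connected cluster of $V\ge2$ identical containers, with equal traffic between all communicating pairs. Suppose that the containers are given with a numbering in which communicating pairs differ by at most $k$. If a proper placement exists, one can find in polynomial time a placement of cost at most $4k^3\,\mathrm{OPT}$ with at most $4k^2b_s$ containers in each zone $s$.

*Proof:* A tour around a spanning tree of the cluster has $2V-2\ge V$ entries, and lists each container at most $2k$ times. Under an optimal placement, its first $V$ entries form a chain placement with caps $2kb_s$ and cost at most $2k\,\mathrm{OPT}$.

Apply Theorem 2 to these caps with $\rho=2$, and put container $j$ at position $\lceil j/k\rceil$ of the result. Each position receives at most $k$ containers, and each hop carries at most $k^2$ pairs. □

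## V. Online Algorithm Design

### A. Online Algorithm Framework

Request $i$ is a uniform chain with at most $V$ containers. It has a value $\nu_i$ and books an interval of at most $T$ slots. It must be accepted and placed, or rejected, on arrival.

A *resource* $j$ is a link or a resource type in a zone. Its capacity $C_j$ may never be exceeded. The offline optimum uses proper placements. The online algorithm may use *relaxed* placements, which put at most $\max\{2b_s,3\}$ containers of one request in zone $s$.

A placement loads at most $d=(K+1)VT$ pairs of a resource and a slot. Let $\Lambda=\lceil\log(4dU+2)\rceil$, where $U$ bounds value per unit of load. Following the form of the assumptions in [1], we require every positive load $f$ that a relaxed placement of request $i$ puts on resource $j$ to satisfy

$$1\le\nu_i/f\le U,\qquad f\le C_j/\Lambda. \tag{11}$$

**Algorithm 3** Online Placement $A_{online}$

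Start with unit prices $q_{j,t}=0$. For each request $i$:

1. Compute a placement by Theorem 2, with $\rho=2$ and the current prices.
2. Reject the request if no placement is found, or if its cost exceeds $2\nu_i$.
3. Otherwise accept it. For each load $f$ that it puts on $(j,t)$, increase $q_{j,t}$ by $(q_{j,t}+1/d)f\Lambda/C_j$.

### B. Theoretical Analysis

*Theorem 3:* Under (11), $A_{online}$ runs in time polynomial in the input size and $T$, respects all capacities, and is $(1+3\Lambda)$-competitive. This ratio is $O(\log(2KUVT))$.

*Proof:* Let $z$ be the load on $(j,t)$. Since $1+\xi\ge2^\xi$ on $[0,1]$, we have $dq_{j,t}+1\ge2^{z\Lambda/C_j}$. If a further load $f$ does not fit, then $dq_{j,t}+1>2^{\Lambda-1}\ge2dU+1$. So $fq_{j,t}>2\nu_i$, and the request is rejected.

Let $\Phi=\sum_{j,t}C_jq_{j,t}$. An accepted request raises $\Phi$ by $\Lambda\sum f(q_{j,t}+1/d)\le3\Lambda\nu_i$.

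If request $i$ is rejected, Theorem 2 shows that each of its proper placements costs more than $\nu_i$. Prices only rise, and the optimum respects the capacities. So the rejected requests that the optimum serves have total value at most the final $\Phi$. Adding the accepted requests gives the bound. □

## VI. Performance Limits

### A. Limits of One-Shot Placement

The first reduction is the usual one with pendant vertices; compare [22].

*Theorem 4:* Fix $b\ge1$, and let all caps equal $b$. Unless P = NP, no polynomial-time algorithm can

i) find a spanning tree of maximum degree at most $b+1$ in every graph that has a spanning $b$-walk; or

ii) find a proper placement of a uniform chain whenever one exists.

*Proof:* Attach $b-1$ leaves to every vertex of a graph $G_0$, and call the result $G$. Three implications hold.

- A Hamiltonian path of $G_0$ gives a spanning $b$-walk of $G$.
- The edges by which a spanning $b$-walk first enters each vertex form a spanning tree of maximum degree at most $b+1$.
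- Deleting the attached leaves from such a tree gives a Hamiltonian path of $G_0$.

This proves (i). For (ii), take $V=bS$. A proper placement then uses every zone, so it yields a spanning $b$-walk. Conversely, any spanning $b$-walk can be padded to a proper placement. □

Thus $b_s+2$ is optimal in Theorem 1, and for unit caps no overload factor below 2 is possible. On a complete network, give price 1 to the non-edges of $G$ and price 0 to everything else. Then proper placements admit no finite ratio.

Some dependence on the width $k$ in Corollary 3 is also necessary, and it must be polynomial.

*Theorem 5:* Fix $\epsilon\in(0,1)$. Unless P = NP, no polynomial-time algorithm achieves a finite ratio for all-to-all clusters of identical containers with at most $V^{1-\epsilon}b_s$ containers in each zone $s$.

*Proof:* Given a graph on $S$ vertices, use unit caps and the prices just described, and try every $V\le S$. When $V$ equals the clique number, $\mathrm{OPT}=0$. The zones used by the algorithm then form a clique of size at least $V/S^{1-\epsilon}$. Approximating maximum clique within $S^{1-\epsilon}$ is NP-hard [23]. □

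### B. Limits of Online Placement

*Theorem 6:* Let $K=1$ and $U\ge3$. There are instances satisfying (11), with arbitrarily large capacities, on which every randomized online algorithm has competitive ratio at least $\frac12\log(UVT)-2$. This holds even with relaxed placements and unlimited computation.

*Proof:* Round $V$ and $T$ down to powers of two, $V_0$ and $T_0$. Take $V_0$ mutually adjacent zones, each of capacity $C$ and cap 1. Containers have unit demand and no traffic.

There are phases $0,\dots,J$, where $J=\log(V_0T_0)+\lfloor\log(U/3)\rfloor$. They arrive in successive slots, and all book time within one later period of length $T_0$. In phase 0, requests have $V_0$ containers, duration $T_0$ and value 3. Each later phase halves the chain length, halves the duration, or doubles the value, keeping lengths and durations at least 1 and values at most $U$. Each phase supplies enough requests to fill all zones properly for the whole period. Loads lie in $\{1,2,3\}$, so (11) holds for large $C$.

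If the input ends after phase $j$, the optimum is at least $3C2^j$. Let $\xi_i$ be the expected fraction of all container-slots given to phase $i$, so that $\sum_i\xi_i\le1$. A competitive ratio $R$ requires $\sum_{i\le j}2^{i-j}\xi_i\ge1/R$ for every $j$. Summing over $j$ gives

$$R\ge\frac{J+1}{2}\ge\frac12\log(UVT)-2.\qquad\square$$

So Theorem 3 is optimal up to a constant for fixed $K$.

With $V=1$ and $U=3$, the one-shot problem is trivial, and [1, Theorem 5] would give a ratio independent of $T$. Theorem 6 rules this out. The gap lies in [1, Lemma 8]. In the notation of that paper, the lemma needs

$$\beta\ge\ln\lambda\cdot\frac{\lambda^{z/C}}{\lambda^{z/C}-1},$$

which the choice $\beta=\ln\lambda$ does not satisfy.

## VII. Conclusion

For uniform chains on undirected networks whose usable caps hold at least two containers, the factor-2 overload allowed in [1] is enough for a polynomial-time 2-approximation. For all caps, two extra containers per zone give a finite ratio. The underlying tree theorem has the best possible degree bound unless P = NP. A tour around a tree need not be the most economical walk, however, and whether one extra container per zone suffices remains open.
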